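\documentclass[a4paper,12pt]{article}

\usepackage[boxed]{algorithm2e}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
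\newcommand{\ee}{\mathsf{e}}

\title{Optimal fixed-point relocators for resolvent splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how small the Lipschitz constant of a fixed-point relocator can be when the relocator must be computed from finitely many resolvent evaluations. For splitting algorithms of graph Douglas--Rachford type and any prescribed order of evaluations, the optimal constant is given exactly by a problem about polygonal paths in a Euclidean ball, and an explicit scheme attains it. As our main application, we show that the stepsize of the Malitsky--Tam algorithm for $N$ operators can be changed from $\gamma$ to $\delta\neq\gamma$ with the two-operator constant $\max\{1,\delta/\gamma\}$. This takes $\Theta\bigl(N+N^{3/2}\sqrt{|\gamma-\delta|/\max\{\gamma,\delta\}}\bigr)$ evaluations, even if they are chosen adaptively. We also find, up to absolute constants, the cost of every larger Lipschitz constant, and we compute the exact constant of the relocator currently in use.
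\end{abstract}

\section{Introduction}

Given maximally monotone operators $A_1,\dots,A_N$ on a real Hilbert space $\HH$, a \emph{resolvent splitting algorithm} solves the inclusion
\begin{equation}\label{eq:inclusion}
\text{find } z\in\HH \text{ such that } 0\in(A_1+\dots+A_N)z
\end{equation}
by iterating an operator $T_\gamma$ which is assembled from the individual resolvents and depends on a stepsize $\gamma>0$. For many such algorithms the set $\Fix T_\gamma$ moves with $\gamma$, so that an iterate which is good for one stepsize may be poor for the next. Atenas, Bauschke, Dao and Tam~\cite{ABDT} deal with this by means of a \emph{fixed-point relocator}, a Lipschitz operator $\QQ_{\delta\gets\gamma}$ that carries $\Fix T_\gamma$ onto $\Fix T_\delta$, and they iterate
\begin{equation}\label{eq:relocated}
\bx_{n+1}:=\QQ_{\gamma_{n+1}\gets\gamma_n}T_{\gamma_n}\bx_n\quad\forall n\in\mathbb{N}.
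\end{equation}
The Lipschitz constant $\mathcal{L}_{\delta\gets\gamma}$ of the relocator measures how much progress a change of stepsize can undo. When the operators $T_\gamma$ are averaged and satisfy a uniform error bound, Atenas, Simi and Tam~\cite[Theorem~3.7]{AST} derive linear convergence of \eqref{eq:relocated} from the estimate
\begin{equation}\label{eq:one-step}
\dist(\bx_{n+1},\Fix T_{\gamma_{n+1}})\leq \mathcal{L}_{\gamma_{n+1}\gets\gamma_n}\,\varrho\,\dist(\bx_n,\Fix T_{\gamma_n}),
\end{equation}
where $\varrho<1$ is the factor that the same argument gives for a constant stepsize.

For example, let $N=2$ and write $t:=\delta/\gamma$. The Douglas--Rachford operator has the relocator $t\Id+(1-t)J_{\gamma A_1}$, whose constant is $\max\{1,t\}$~\cite[Lemma~4.7]{ABDT}. In particular, nothing is lost in \eqref{eq:one-step} when the stepsize is reduced. For the $N$-operator algorithm of Malitsky and Tam~\cite{MT}, which acts on $\HH^{N-1}$, the relocator used in \cite{ABDT,AST} is
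\begin{equation}\label{eq:standard}
(\tilde\QQ_{\delta\gets\gamma}\bx)^i:=tx^i+(1-t)J_{\gamma A_1}x^1\quad\text{for }i=1,\dots,N-1.
\end{equation}
The sharper of the two constants obtained for it in \cite[Lemma~5.3 and Remark~5.4]{AST} is
\begin{equation}\label{eq:old-constant}
\sqrt{t+\max\{N-1,2Nt\}\,|1-t|},
\end{equation}
which grows with $N$. However, a relocator may be modified away from the fixed-point set~\cite[Remark~4.2]{ABDT}, and a nonconstructive extension argument shows that one with constant $\max\{1,t\}$ exists for every $N$ (see Section~\ref{s:prelim}). This raises the following question. \emph{Can such a relocator be computed and, more generally, how many resolvent evaluations does it take to change the stepsize with a given Lipschitz constant?}

Let us place this question in the literature. Lorenz and Tran-Dinh~\cite{LT} gave a variable stepsize Douglas--Rachford method which is an instance of \eqref{eq:relocated}. Relocators for the graph-based methods of Bredies, Chenchene and Naldi~\cite{BCN} are constructed in \cite[Section~5]{ABDT}, and Atenas, Dao and Tam~\cite{ADT} treat methods with forward steps. These works analyze particular relocators. The two-operator constant is shown to be attained in \cite[Remark~3.3]{ABDT}, but we know of no earlier result that relates the constant of an arbitrary relocator to the work needed to evaluate it.

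The impossibility theorems of Ryu~\cite{Ryu}, Malitsky and Tam~\cite{MT}, and Morin, Banert and Giselsson~\cite{MBG} concern a different resource, namely the number of vectors stored between iterations. Lower bounds on the number of proximal evaluations needed to minimize a sum were proved by Woodworth and Srebro~\cite{WS}. Like them, we use the resisting oracle technique of Nemirovsky and Yudin~\cite{NY}, to whom the use of maxima of linear functions in adaptively chosen directions goes back. The idea of obtaining an algorithm and a matching worst case from a dual pair of convex problems is familiar from performance estimation~\cite{DT,RTBG}.

In this paper, we answer the question above. We show that each resolvent evaluation corresponds to one straight move inside a ball in $\RR^{N-1}$, in a direction determined by the operator that is evaluated. For a prescribed order of evaluations, a Lipschitz constant is achievable if and only if these moves can reach an associated smaller ball (Theorem~\ref{thm:main}). The resulting scheme uses only resolvents and fixed linear combinations, whereas the lower bound applies to arbitrary deterministic procedures and already holds for convex minimization.

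For the Malitsky--Tam algorithm, we then determine the cost of every Lipschitz constant up to absolute factors, allowing the order to be adaptive (Theorem~\ref{thm:MT}). For instance, the best constant for halving the stepsize with $K$ evaluations is of order $\max\{1,\sqrt N K^{-1/3}\}$. Thus a constant independent of $N$ needs order $N^{3/2}$ evaluations, and at that cost the relocator can be made nonexpansive. In contrast, $N-1$ evaluations suffice once a single edge is added to the graph underlying the algorithm.

Section~\ref{s:prelim} fixes the class of algorithms and the computational model. The characterization of optimal relocators is proved in Section~\ref{s:main}. It is applied to graph Douglas--Rachford algorithms in Section~\ref{s:DR} and to the Malitsky--Tam algorithm in Section~\ref{s:MT}. Section~\ref{s:conclusion} lists some questions that remain.

\section{Preliminaries}\label{s:prelim}

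In what follows, $\HH$ is an infinite-dimensional real Hilbert space, $N\geq2$ and $m:=N-1$. The dimension of $\HH$ matters only for the lower bounds. Components of vectors are indexed by superscripts, $\one$ is a vector of ones, and $\ee_i$ is a standard basis vector. Real matrices act on $\HH^m$ blockwise, and $q\otimes z:=(q^1z,\dots,q^mz)$ for $q\in\RR^m$ and $z\in\HH$.

If $A\colon\HH\setto\HH$ is maximally monotone, then its resolvent $J_A:=(\Id+A)^{-1}$ is single-valued and everywhere defined, and $2J_A-\Id$ is nonexpansive. For a proper lower semicontinuous convex function $f$, we have $J_{\partial f}=\prox_f$. We refer to \cite[Chapter~23]{BC} for these facts.

Our results depend on the operators $T_\gamma$ only through their fixed-point sets. We assume that these have the following form, which is verified in Sections~\ref{s:DR} and~\ref{s:MT}.

\begin{assumption}\label{ass:fix}
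There exist $Z\in\RR^{N\times m}$ with $\ker Z^\top=\RR\one$ and $c\in\RR^m\setminus\{0\}$ such that, for all maximally monotone $A_1,\dots,A_N$ and all $\gamma>0$,
\[
\Fix T_\gamma=\{c\otimes z+\gamma\bs:(z,\bs)\in\mathcal{S}\},
\]
where $\mathcal{S}:=\{(z,\bs)\in\HH\times\HH^m:(Z\bs)^i\in A_iz\text{ for }i=1,\dots,N\}$.
\end{assumption}

Assumption~\ref{ass:fix} is in force from now on. The matrix $Z$ is injective with range $\one^\perp$, so $\mathcal{S}\neq\emptyset$ exactly when \eqref{eq:inclusion} has a solution. We write $d_i:=Z^\top\ee_i\neq0$ for the rows of $Z$, and $b:=Zc$.

\begin{definition}[{Fixed-point relocator \cite[Definition~4.1]{ABDT}}]\label{def:relocator}
Lipschitz operators $\QQ_{\delta\gets\gamma}$ on $\HH^m$, indexed by $\gamma,\delta>0$, are \emph{fixed-point relocators} for $(T_\gamma)_{\gamma>0}$ if each $\QQ_{\delta\gets\gamma}$ maps $\Fix T_\gamma$ bijectively onto $\Fix T_\delta$ and, for every $\bx\in\Fix T_\gamma$, the map $\delta\mapsto\QQ_{\delta\gets\gamma}\bx$ is continuous and $\QQ_{\delta'\gets\delta}\QQ_{\delta\gets\gamma}\bx=\QQ_{\delta'\gets\gamma}\bx$ for all $\delta,\delta'>0$.
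\end{definition}

The next result identifies the smallest constant that one can hope for.

\begin{proposition}\label{p:canonical}
Let $\gamma,\delta>0$ and $t:=\delta/\gamma$.
\begin{enumerate}[(i)]
\item\label{p:canonical-i} The \emph{canonical map} $c\otimes z+\gamma\bs\mapsto c\otimes z+\delta\bs$, where $(z,\bs)\in\mathcal{S}$, is a well-defined bijection from $\Fix T_\gamma$ to $\Fix T_\delta$, and it is $\max\{1,t\}$-Lipschitz.
\item\label{p:canonical-ii} For suitable $A_1,\dots,A_N$, no surjection from $\Fix T_\gamma$ to $\Fix T_\delta$ has a smaller constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(\ref{p:canonical-i})~Let $(z,\bs)$ be the difference of two elements of $\mathcal{S}$. The numbers $\langle z,(Z\bs)^i\rangle$ are nonnegative by monotonicity and sum to zero, so they all vanish. As $Z$ is injective, $\langle z,s^j\rangle=0$ for every $j$. Hence $\|c\otimes z+\gamma\bs\|^2=\|c\|^2\|z\|^2+\gamma^2\|\bs\|^2$, and likewise for $\delta$, which gives the claim.

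(\ref{p:canonical-ii})~Let $v\in\HH\setminus\{0\}$. If $t\leq1$, let $A_1$ be the normal cone to the segment $[0,v]$ and let the other operators be zero. Both fixed-point sets then equal $c\otimes[0,v]$. If $t>1$, let $A_1$ be the normal cone to $\{0\}$, let $A_2:=\partial|\langle v,\cdot\rangle|$, and let the other operators be zero. Then $\Fix T_\gamma$ is a nondegenerate segment and $\Fix T_\delta=t\Fix T_\gamma$. In each case it remains to compare diameters.
\end{proof}

Any Lipschitz extensions of the canonical maps to $\HH^m$ satisfy Definition~\ref{def:relocator}. The Kirszbraun--Valentine theorem~\cite{Val}, by which a Lipschitz map between subsets of Hilbert spaces extends to the whole space with the same constant, therefore provides relocators with constant $\max\{1,t\}$. It gives no way of evaluating them from resolvents, and so we introduce the following model. From here on, $\gamma\neq\delta$ are fixed and $t:=\delta/\gamma$.

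\begin{definition}[Relocation procedure]\label{def:procedure}
Consider a deterministic rule which takes an input $\bx\in\HH^m$ and, for $k=1,\dots,K$, selects $i_k\in\{1,\dots,N\}$, $\lambda_k>0$ and $u_k\in\HH$ and receives $p_k:=J_{\lambda_kA_{i_k}}u_k$. It then returns a point $\QQ\bx\in\HH^m$. The selections and the output may be arbitrary functions of $\bx$ and the answers received so far.

The rule is a \emph{relocation procedure with $K\geq1$ evaluations and constant $L$} if $\QQ$ is $L$-Lipschitz and $\QQ(\Fix T_\gamma)=\Fix T_\delta$ whenever $A_1,\dots,A_N$ are maximally monotone with $\mathcal{S}\neq\emptyset$. It is \emph{lossless} if $L=\max\{1,t\}$. It has \emph{prescribed order} $I$ if $(i_1,\dots,i_K)$ always equals $I$.
\end{definition}

By Proposition~\ref{p:canonical}(\ref{p:canonical-ii}), only constants $L\geq\max\{1,t\}$ need to be considered. With each such $L$ we associate the quantities
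\begin{equation}\label{eq:parameters}
\varepsilon:=1-\frac{t}{L^2},\qquad \nu:=\frac{(1-t)^2\|c\|^2}{(L-t/L)^2},\qquad R:=\varepsilon\sqrt{\|c\|^2-\nu}.
\end{equation}
Then $0<\varepsilon<1$, and the identity $(L^2-t)^2-L^2(1-t)^2=(L^2-1)(L^2-t^2)$ shows that
\begin{equation}\label{eq:R}
0<\nu\leq\|c\|^2\quad\text{and}\quad L^2R=\|c\|\sqrt{(L^2-1)(L^2-t^2)}.
\end{equation}
In the lossless case, $\varepsilon=|\gamma-\delta|/\max\{\gamma,\delta\}$ is the relative change of the stepsize, $\nu=\|c\|^2$ and $R=0$.

\section{Optimal fixed-point relocators}\label{s:main}

This section characterizes the constants that can be achieved with a prescribed order. The characterization is in terms of the following finite-dimensional object. For $\omega\in\RR^N$, put
\[
M(\omega):=\|c\|^2-\|c-Z^\top\omega\|^2=2\langle b,\omega\rangle-\|Z^\top\omega\|^2.
\]

\begin{definition}[Staircase]\label{def:staircase}
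A \emph{staircase} with order $(i_1,\dots,i_K)$ is a sequence $\omega_0,\dots,\omega_K$ in $\RR^N$ such that $\omega_0=0$ and
\[
\omega_k=\omega_{k-1}+h_k\ee_{i_k},\quad h_k\geq0,\quad M(\omega_k)\geq0\qquad\text{for }k=1,\dots,K.
\]
It \emph{reaches} the constant $L\geq\max\{1,t\}$ if
\begin{equation}\label{eq:target}
\|Z^\top\omega_K-\varepsilon c\|\leq R.
\end{equation}
\end{definition}

Geometrically, the points $q_k:=c-Z^\top\omega_k$ form a polygonal path in the closed ball $\mathbb{B}(0,\|c\|)$. The path starts at the boundary point $c$, its $k$th segment has direction $-d_{i_k}$, and \eqref{eq:target} asks that it end in $\mathbb{B}((1-\varepsilon)c,R)$. Since $R\leq\varepsilon\|c\|$, the second ball lies inside the first.

Algorithm~\ref{a:relocator} converts a staircase into a relocator. Its coefficients $q_k,\beta,\rho,\tau$ depend neither on the input nor on the operators.

\begin{algorithm}[!ht]
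\caption{Relocation from $\gamma$ to $\delta=t\gamma$ along a staircase.\label{a:relocator}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\bx\in\HH^m$ and a staircase with order $(i_1,\dots,i_K)$ and steps $h_1,\dots,h_K$.}
Set $(z,\bs):=(0,\bx)$.

\For{$k=1,\dots,K$ with $h_k>0$}{
Step 1. Coefficients. With $i:=i_k$, $d:=d_i$ and $q:=q_{k-1}$, set
\[
\beta:=\langle d,q\rangle,\qquad \rho:=\sqrt{\beta^2+\|d\|^2(\|c\|^2-\|q\|^2)},\qquad \tau:=\frac{h_k\|d\|^2}{\rho-\beta+h_k\|d\|^2}.
\]

Step 2. Update. Compute $p:=J_{(\gamma/\rho)A_i}\bigl(z+\rho^{-1}(Z\bs)^i\bigr)$ and replace $(z,\bs)$ by
\[
\Bigl(z+\tau(p-z),\ \ \bs-\tau\Bigl(q+\frac{\rho-\beta}{\|d\|^2}\,d\Bigr)\otimes(p-z)\Bigr).
\]
}
\Output{$\QQ\bx:=c\otimes z+t\bs$.}
\end{algorithm}

In the proofs of the next two lemmas we take $\gamma=1$ and $\delta=t$, which amounts to replacing each $A_i$ by $\gamma A_i$.

\begin{lemma}\label{l:upper}
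If the staircase reaches $L$, then Algorithm~\ref{a:relocator} is well defined and $\QQ$ is an $L$-Lipschitz extension of the canonical map.
\end{lemma}

\begin{proof}
For $q\in\RR^m$, consider the quadratic form
\[
V_q(z,\bs):=\|c\|^2\|z\|^2+2\langle q\otimes z,\bs\rangle+\|\bs\|^2\quad\text{on }\HH\times\HH^m.
\]
Fix $k$ with $h_k>0$, and let $\Phi$ denote the map applied to $(z,\bs)$ in Step~2. We claim that
\begin{equation}\label{eq:descent}
V_{q_k}(\Phi\xi-\Phi\bar\xi)\leq V_{q_{k-1}}(\xi-\bar\xi)\quad\forall\xi,\bar\xi\in\HH\times\HH^m.
\end{equation}

Let $\Pi$ be the orthogonal projector of $\RR^m$ onto $d^\perp$, and put $\beta':=\langle d,q_k\rangle=\beta-h_k\|d\|^2$. We have $\Pi q_k=\Pi q$ and $\rho^2=\|d\|^2(\|c\|^2-\|\Pi q\|^2)$. As $q$ and $q_k$ have norm at most $\|c\|$, it follows that $-\rho\leq\beta'<\beta\leq\rho$. Thus $\rho>0$ and $\tau=(\beta-\beta')/(\rho-\beta')\in(0,1]$. Introduce the variables
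\[
u_\pm:=\rho z\pm(Z\bs)^i,\qquad \mathbf{r}:=\Pi(q\otimes z+\bs).
\]
Splitting $q$ and $\bs$ into their components along $d$ and in $d^\perp$ gives
\begin{equation}\label{eq:split}
V_q(z,\bs)=\|\mathbf{r}\|^2+\frac{(\rho+\beta)\|u_+\|^2+(\rho-\beta)\|u_-\|^2}{2\rho\|d\|^2},
\end{equation}
and the same formula holds for $V_{q_k}$ with $\beta'$ in place of $\beta$.

The map $\Phi$ adds $\tau(p-z)$ to $z$ and $-\rho\tau(p-z)$ to $(Z\bs)^i$. It leaves $\mathbf{r}$ and $u_+$ unchanged, and replaces $u_-$ by
\[
u_-':=(1-\tau)u_-+\tau\bigl(2\rho J_{A_i/\rho}(u_+/\rho)-u_+\bigr).
\]
The expression in the last bracket is a nonexpansive function of $u_+$. Writing $\Delta$ for the difference between the values at $\xi$ and $\bar\xi$, convexity of $\|\cdot\|^2$ yields
\[
(\rho-\beta')\|\Delta u_-'\|^2\leq(\rho-\beta)\|\Delta u_-\|^2+(\beta-\beta')\|\Delta u_+\|^2.
\]
Adding $(\rho+\beta')\|\Delta u_+\|^2$ to both sides and using \eqref{eq:split} proves \eqref{eq:descent}.

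At the start of the path, $V_{q_0}(z,\bs)=\|c\otimes z+\bs\|^2$. At its end,
\begin{multline*}
L^2V_{q_K}(z,\bs)-\|c\otimes z+t\bs\|^2\\
=(L^2-1)\|c\|^2\|z\|^2+2L^2\langle(\varepsilon c-Z^\top\omega_K)\otimes z,\bs\rangle+(L^2-t^2)\|\bs\|^2,
\end{multline*}
which is nonnegative by \eqref{eq:R} and \eqref{eq:target}. Together with \eqref{eq:descent}, this shows that if the loop is started from any two pairs $(z,\bs)$ and $(\bar z,\bar\bs)$, then the distance between the outputs is at most
\[
L\,\|c\otimes(z-\bar z)+\bs-\bar\bs\|.
\]
The pairs $(0,\bx)$ and $(0,\bar\bx)$ show that $\QQ$ is $L$-Lipschitz. Finally, let $(z,\bs)\in\mathcal{S}$ and $\bx:=c\otimes z+\bs$. The loop does not move $(z,\bs)$, because $p=z$ at every step. Comparing $(z,\bs)$ with $(0,\bx)$ gives $\QQ\bx=c\otimes z+t\bs$.
\end{proof}

All our lower bounds come from the next lemma, which allows the order to be adaptive. Define
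\[
\phi(y):=\|c\|\|y\|-\langle c,y\rangle\quad\forall y\in\RR^m.
\]

\begin{lemma}\label{l:lower}
Consider a relocation procedure with $K$ evaluations and constant $L$, and let $\mathcal{I}\subseteq\{1,\dots,N\}^K$ contain every order that it can select. Suppose that vectors $g_1,\dots,g_K\in\RR^m$ are assigned to each $(i_1,\dots,i_K)\in\mathcal{I}$ in such a way that:
\begin{enumerate}[(a)]
\item\label{l:lower-a} $\langle d_{i_k},g_k\rangle\leq0$ for $k=1,\dots,K$;
\item\label{l:lower-b} for $k<K$, the difference $g_k-g_{k+1}$ depends only on $i_1,\dots,i_{k+1}$.
\end{enumerate}
Then, for at least one order in $\mathcal{I}$,
\begin{equation}\label{eq:lower}
\varepsilon\langle c,g_K\rangle-R\|g_K\|\leq\sum_{k=1}^{K-1}\phi(g_k-g_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the inequalities in (\ref{l:lower-a}) are strict. Indeed, the vectors $g_k-\eta d_{i_k}$ with $\eta>0$ satisfy (\ref{l:lower-a}) strictly and still satisfy (\ref{l:lower-b}), and we can let $\eta\downarrow0$ since $\mathcal{I}$ is finite.

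For $k<K$, put $y_k:=g_k-g_{k+1}$, $\zeta_k:=\sqrt{\|y_k\|/\|c\|}$ and $\sigma_k:=-y_k/\zeta_k$, with $\sigma_k:=0$ if $y_k=0$. Then
\begin{equation}\label{eq:factor}
\zeta_k\sigma_k=-y_k\quad\text{and}\quad\|\zeta_kc+\sigma_k\|^2=2\phi(y_k).
\end{equation}

\emph{The answers.} Run the procedure with input $\bx=0$. When it selects $(i_k,\lambda_k,u_k)$, the vectors $\sigma_1,\dots,\sigma_{k-1}$ are determined, by (\ref{l:lower-b}). Choose a unit vector $v_k\in\HH$ orthogonal to $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$, define
\[
a_k:=\sum_{j<k}\langle d_{i_k},\sigma_j\rangle v_j,\qquad F_k:=\max\{\langle a_j,\cdot\rangle:j\leq k,\ i_j=i_k\},
\]
and answer $p_k:=\prox_{\lambda_kF_k}u_k$. Since $u_k-p_k$ lies in the span of $v_1,\dots,v_{k-1}$, we have
\begin{equation}\label{eq:orthogonal}
\langle p_k,v_j\rangle=0\quad\forall j\geq k.
\end{equation}
After $K$ answers, the order is known and the procedure returns some $\mathbf{w}\in\HH^m$. Take any $\zeta_K>0$ and put $\sigma_K:=-g_K/\zeta_K$. No answer depends on $\zeta_K$ or $v_K$. Replacing $v_K$ by $-v_K$ if necessary, we can therefore arrange that
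\begin{equation}\label{eq:sign}
\langle\mathbf{w},(\zeta_Kc+t\sigma_K)\otimes v_K\rangle\leq0.
\end{equation}

\emph{The operators.} Let
\[
z_*:=\sum_{j=1}^K\zeta_jv_j,\qquad \bs_*:=\sum_{j=1}^K\sigma_j\otimes v_j,\qquad a_*^i:=(Z\bs_*)^i=\sum_{j=1}^K\langle d_i,\sigma_j\rangle v_j.
\]
Since $\sum_{j\geq k}\zeta_j\sigma_j=-g_k$, we have
\begin{equation}\label{eq:active}
\langle a_*^{i_k}-a_k,z_*\rangle=-\langle d_{i_k},g_k\rangle>0\quad\text{for }k=1,\dots,K.
\end{equation}
Put $D:=\max_k\|p_k-z_*\|^2$, and choose $\eta>0$ such that $\eta D$ is smaller than each of the numbers in \eqref{eq:active}. Define continuous convex functions by
\[
f_i(z):=\max\Bigl\{\langle a_*^i,z\rangle+\eta(\|z-z_*\|^2-D),\ \max_{k:\,i_k=i}\langle a_k,z\rangle\Bigr\},
\]
where an empty maximum is $-\infty$, and let $A_i:=\partial f_i$.

These operators reproduce the answers. Indeed, let $i=i_k$. By \eqref{eq:orthogonal}, we have $\langle a_*^i,p_k\rangle=\langle a_k,p_k\rangle$, and $\langle a_j,p_k\rangle=\langle a_k,p_k\rangle$ for each $j>k$ with $i_j=i$. By the choice of $D$, it follows that $f_i(p_k)=F_k(p_k)$. As $f_i\geq F_k$, we obtain $p_k=\prox_{\lambda_kf_i}u_k$. Hence $\QQ0=\mathbf{w}$ for these operators.

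By \eqref{eq:active} and the choice of $\eta$, each $f_i$ coincides near $z_*$ with its quadratic piece. Thus $\partial f_i(z_*)=\{a_*^i\}$ and, since $\sum_ia_*^i=0$, the point $z_*$ is the unique minimizer of $\sum_if_i$. As $Z$ is injective, $\mathcal{S}=\{(z_*,\bs_*)\}$. Consequently $\QQ(c\otimes z_*+\bs_*)=c\otimes z_*+t\bs_*$.

\emph{The estimate.} Keeping only the component along $v_K$ and using \eqref{eq:sign}, and then applying the Lipschitz property, we get
\[
\|\zeta_Kc+t\sigma_K\|^2\leq\|\mathbf{w}-c\otimes z_*-t\bs_*\|^2\leq L^2\|c\otimes z_*+\bs_*\|^2=L^2\sum_{k=1}^K\|\zeta_kc+\sigma_k\|^2.
\]
By \eqref{eq:factor} and the definition of $\sigma_K$, this rearranges to
\[
2(L^2-t)\langle c,g_K\rangle-(L^2-1)\|c\|^2\zeta_K^2-(L^2-t^2)\frac{\|g_K\|^2}{\zeta_K^2}\leq2L^2\sum_{k=1}^{K-1}\phi(y_k).
\]
By \eqref{eq:R}, the supremum of the left-hand side over $\zeta_K>0$ equals $2L^2(\varepsilon\langle c,g_K\rangle-R\|g_K\|)$. This proves \eqref{eq:lower}.
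\end{proof}

The two lemmas are dual to one another, which gives the main result of this section.

\begin{theorem}[Optimal constant for a prescribed order]\label{thm:main}
Let $I\in\{1,\dots,N\}^K$ and $L\geq\max\{1,t\}$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item\label{thm:main-i} There is a relocation procedure with prescribed order $I$ and constant $L$.
\item\label{thm:main-ii} There is a staircase with order $I$ that reaches $L$.
\end{enumerate}
Consequently, the least constant $L_I$ of a procedure with prescribed order $I$ satisfies
\begin{equation}\label{eq:formula}
L_I^2=\min\frac{2t\langle b,\omega_K\rangle+(1-t)^2\|c\|^2}{M(\omega_K)},
\end{equation}
where the minimum is over all staircases with order $I$, and the value $+\infty$ means that no procedure exists. If $L_I$ is finite, it is attained by Algorithm~\ref{a:relocator}.
\end{theorem}

\begin{proof}
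Lemma~\ref{l:upper} shows that (\ref{thm:main-ii}) implies (\ref{thm:main-i}), if we discard an arbitrary evaluation at each step with $h_k=0$. Suppose that (\ref{thm:main-ii}) fails. Then the polyhedron
\[
\Bigl\{\Bigl(c-\sum_{j\leq k}h_jd_{i_j}\Bigr)_{k=1}^K:h_1,\dots,h_K\geq0\Bigr\}
\]
does not meet the compact convex set $\mathbb{B}(0,\|c\|)^{K-1}\times\mathbb{B}((1-\varepsilon)c,R)$. By strict separation, there exist $y_1,\dots,y_K\in\RR^m$ such that, with $g_k:=\sum_{j\geq k}y_j$,
\[
\sum_{k=1}^K\langle c,y_k\rangle-\sum_{k=1}^Kh_k\langle d_{i_k},g_k\rangle>\|c\|\sum_{k=1}^{K-1}\|y_k\|+(1-\varepsilon)\langle c,y_K\rangle+R\|y_K\|
\]
for all $h_1,\dots,h_K\geq0$. Letting $h_k\to\infty$ shows that $\langle d_{i_k},g_k\rangle\leq0$. Taking all $h_k=0$ shows that \eqref{eq:lower} fails. Lemma~\ref{l:lower} with $\mathcal{I}=\{I\}$ now rules out (\ref{thm:main-i}).

Next, since $\varepsilon^2\nu L^2=(1-t)^2\|c\|^2$, we have the identity
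\[
L^2\bigl(\|Z^\top\omega_K-\varepsilon c\|^2-R^2\bigr)=2t\langle b,\omega_K\rangle+(1-t)^2\|c\|^2-L^2M(\omega_K).
\]
The numerator in \eqref{eq:formula} is positive, because $2\langle b,\omega_K\rangle\geq M(\omega_K)\geq0$. So a staircase reaches $L$ exactly when its quotient in \eqref{eq:formula} is at most $L^2$. The same identity in the lossless case, where $R=0$, shows that every quotient is at least $\max\{1,t\}^2$. Finally, the minimum is attained because $h_k\leq2\|c\|/\|d_{i_k}\|$, which makes the set of staircases compact.
\end{proof}

\begin{remark}\label{r:fejer}
The proof of Lemma~\ref{l:lower} uses only that $\dim\HH\geq2K$ and that
\[
\dist(\QQ\bx,\Fix T_\delta)\leq L\dist(\bx,\Fix T_\gamma)
\]
at $\bx=0$, for subdifferentials of continuous convex functions with a unique primal-dual solution. All our lower bounds therefore hold under this weaker requirement, which is the one needed for \eqref{eq:one-step}. Note also that, for fixed $I$ and $L$, statement~(\ref{thm:main-ii}) is a second-order cone feasibility problem in $K$ real variables.
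\end{remark}

\begin{corollary}[Optimal relocator with one evaluation]\label{cor:one}
A relocation procedure which evaluates only a single resolvent of $A_i$ exists if and only if $b^i>0$. In that case, the least constant is
\begin{equation}\label{eq:one-constant}
\frac12\Bigl(\chi_i|1-t|+\sqrt{\chi_i^2(1-t)^2+4t}\Bigr),\quad\text{where }\chi_i:=\frac{\|c\|\|d_i\|}{b^i}\geq1,
\end{equation}
and it is attained by
\begin{equation}\label{eq:one-relocator}
\QQ\bx=t\bx+(1-t)\,c\otimes J_{(\gamma/b^i)A_i}\bigl((Z\bx)^i/b^i\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Note that $b^i=\langle d_i,c\rangle$. For $\omega_1=h\ee_i$, condition \eqref{eq:target} reads $h^2\|d_i\|^2-2\varepsilon hb^i+\varepsilon^2\nu\leq0$, and it implies $M(\omega_1)\geq0$. It has a solution $h\geq0$ if and only if $b^i>0$ and $\nu\|d_i\|^2\leq(b^i)^2$. The latter inequality means $L-t/L\geq\chi_i|1-t|$, which gives \eqref{eq:one-constant}. In Algorithm~\ref{a:relocator} we then have $q=c$, $\rho=\beta=b^i$ and $\tau=1$, which gives \eqref{eq:one-relocator}.
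\end{proof}

\section{The relocated graph Douglas--Rachford algorithm}\label{s:DR}

We first apply Section~\ref{s:main} to the algorithms of \cite{BCN}. These are specified by a connected \emph{state graph} on $\{1,\dots,N\}$, whose edges $(i,j)\in\mathcal{E}$ are written with $i<j$, and a connected spanning subgraph called the \emph{base graph}. Let $n_i$ be the degree of $i$ in the state graph, and factor the Laplacian of the base graph as $ZZ^\top$ with $Z\in\RR^{N\times m}$. For $\theta\in(0,2)$, the algorithmic operator is $T_\gamma\bx:=\bx-\theta Z^\top\mathbf{z}$, where
\[
z^i:=J_{(\gamma/n_i)A_i}\Bigl(\frac{2}{n_i}\sum_{(j,i)\in\mathcal{E}}z^j+\frac1{n_i}(Z\bx)^i\Bigr)\quad\text{for }i=1,\dots,N.
\]

\begin{lemma}\label{l:graph}
Assumption~\ref{ass:fix} holds, with $c$ determined by $Zc=b=\sum_{(i,j)\in\mathcal{E}}(\ee_i-\ee_j)$.
\end{lemma}

\begin{proof}
Since the base graph is connected, $\ker Z^\top=\RR\one$. The vector $b$ is orthogonal to $\one$ and $b^1=n_1>0$, so $c$ exists and is nonzero. A point $\bx$ is fixed exactly when all the $z^i$ equal a common point $z$. By the definition of the resolvent, this means that $(Z\bx)^i-b^iz\in\gamma A_iz$ for every $i$, that is, $(z,\gamma^{-1}(\bx-c\otimes z))\in\mathcal{S}$.
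\end{proof}

As $b^1>0$, Corollary~\ref{cor:one} applies with $i=1$ to every pair of graphs. If both graphs are the star centered at $1$, then $c=d_1$ and $\chi_1=1$, so \eqref{eq:one-relocator} is lossless. For $N=2$ this recovers the constant of \cite[Lemma~4.7]{ABDT}. In two further cases we can find the cost of lossless relocation exactly.

\begin{corollary}[Ring and complete graph]\label{cor:ring}
Let $N\geq3$. Suppose that the state and base graphs coincide, and are either the complete graph or the ring with edges $(1,2),\dots,(N-1,N),(1,N)$. Then, for all $\gamma\neq\delta$, the least number of evaluations of a lossless relocation procedure is $N-1$. For the ring, moreover, $\chi_1^2=2(N-1)/N<2$.
\end{corollary}

\begin{proof}
Let $\bar\omega^i:=2(N-i)/N$. For the complete graph $b^i=N+1-2i$, and for the ring $b=2(\ee_1-\ee_N)$. In both cases direct substitution gives $ZZ^\top\bar\omega=b$, and hence $Z^\top\bar\omega=c$. Since the two graphs coincide,
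\[
M(\omega)=\sum_{(i,j)\in\mathcal{E}}(\omega^i-\omega^j)\bigl(2-(\omega^i-\omega^j)\bigr).
\]
This is nonnegative whenever $2\geq\omega^1\geq\dots\geq\omega^N\geq0$. Raising the coordinates $i=1,\dots,N-1$ in turn from $0$ to $\varepsilon\bar\omega^i$ therefore gives a staircase. Its endpoint $\varepsilon\bar\omega$ satisfies \eqref{eq:target} with $R=0$, so Lemma~\ref{l:upper} provides a lossless procedure.

Suppose that a lossless procedure has $K\leq N-2$ evaluations. For each order, choose indices $j<j'$ which it omits, and let $g_1=\dots=g_K=g$, where $Zg=\ee_j-\ee_{j'}$. Then $\langle d_{i_k},g\rangle=0$ for all $k$, while $\langle c,g\rangle=\bar\omega^j-\bar\omega^{j'}>0$. This contradicts Lemma~\ref{l:lower}.

Finally, for the ring, $\|c\|^2=\langle b,\bar\omega\rangle=4(N-1)/N$ and $\|d_1\|^2=b^1=2$.
\end{proof}

\section{The relocated Malitsky--Tam algorithm}\label{s:MT}

We now turn to the algorithm of \cite{MT}. For $\theta\in(0,1)$, its operator is given by
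\begin{equation}\label{eq:MT}
(T_\gamma\bx)^i:=x^i+\theta(z^{i+1}-z^i)\quad\text{for }i=1,\dots,m,
\end{equation}
where
\[
\left\{\begin{aligned}
z^1&=J_{\gamma A_1}x^1\\
z^i&=J_{\gamma A_i}(z^{i-1}+x^i-x^{i-1})&&\text{for }i=2,\dots,m\\
z^N&=J_{\gamma A_N}(z^1+z^{m}-x^{m}).
\end{aligned}\right.
\]
For $N\geq3$, this is a rescaling of the graph algorithm whose state graph is the ring and whose base graph is the ring without the edge $(1,N)$~\cite{BCN}.

A point $\bx$ is fixed exactly when there exists $z\in\HH$ with $x^1-z\in\gamma A_1z$, with $x^i-x^{i-1}\in\gamma A_iz$ for $2\leq i\leq m$, and with $z-x^m\in\gamma A_Nz$. Hence Assumption~\ref{ass:fix} holds with $c=\one$ and $(Z\bs)^i=s^i-s^{i-1}$, where $s^0:=s^N:=0$. Accordingly,
\[
(Z^\top\omega)^i=\omega^i-\omega^{i+1},\qquad M(\omega)=2(\omega^1-\omega^N)-\sum_{i=1}^m(\omega^i-\omega^{i+1})^2,
\]
and the quantities in \eqref{eq:parameters} satisfy $0<\nu\leq m$ and $R=\varepsilon\sqrt{m-\nu}$.

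We start by constructing staircases from repeated sweeps through the first $\lceil\nu\rceil$ operators.

\begin{lemma}\label{l:MT-upper}
Let $L\geq\max\{1,t\}$, $r:=\lceil\nu\rceil$ and $S:=\lceil\frac\pi2\sqrt{\varepsilon\nu}\,\rceil$. Then $L$ is reached by a staircase whose order consists of $S$ repetitions of $(1,\dots,r)$. If $\varepsilon r\leq2$, then one repetition suffices.
\end{lemma}

\begin{proof}
Let $\psi^i:=\max\{r+1-i,0\}$ for $i=1,\dots,N$. The first $r$ entries of $Z^\top\psi$ equal $1$ and the others vanish. So $\|Z^\top(\varepsilon\psi)-\varepsilon\one\|^2=\varepsilon^2(m-r)\leq R^2$, and it is enough to find a staircase ending at $\varepsilon\psi$.

Given $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_S=\varepsilon$, let the $j$th sweep raise the coordinates $i=1,\dots,r$ in turn from $\varepsilon_{j-1}\psi^i$ to $\varepsilon_j\psi^i$. Put $\Delta_j:=\varepsilon_j-\varepsilon_{j-1}$. After $l\in\{1,\dots,r\}$ steps of this sweep, we have $\omega^1=r\varepsilon_j$, $\omega^N=0$ and
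\[
\omega^i-\omega^{i+1}=\begin{cases}
\varepsilon_j&i<l\\
\varepsilon_j+(r-l)\Delta_j&i=l\\
\varepsilon_j-\Delta_j&l<i\leq r\\
0&i>r.
\end{cases}
\]
Therefore $M(\omega)=r\varepsilon_j(2-\varepsilon_j)-(r-l)(r-l+1)\Delta_j^2$, and we obtain a staircase provided that
\begin{equation}\label{eq:sweep}
(r-1)\Delta_j^2\leq\varepsilon_j(2-\varepsilon_j)\quad\text{for every }j\geq1.
\end{equation}
For a single sweep, \eqref{eq:sweep} is the condition $\varepsilon r\leq2$.

In general, take $\varepsilon_j:=1-\cos(j\alpha)$ with $\alpha:=S^{-1}\arccos(1-\varepsilon)$. Since $1-\cos x\geq(2x/\pi)^2$ on $[0,\pi/2]$, we have $S\alpha\leq\frac\pi2\sqrt\varepsilon$, and so $(r-1)\alpha^2\leq\nu\alpha^2\leq1$. Moreover, $\Delta_j\leq\alpha\sin(j\alpha)$ and $\varepsilon_j(2-\varepsilon_j)=\sin^2(j\alpha)$. Thus \eqref{eq:sweep} holds.
\end{proof}

The next lemma shows that no procedure, adaptive or not, can save more than an absolute factor.

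\begin{lemma}\label{l:MT-lower}
Every relocation procedure for \eqref{eq:MT} with $K$ evaluations and constant $L$ satisfies $K\geq\nu$ and $K\geq\frac16\nu\sqrt{\varepsilon\nu}$.
\end{lemma}

\begin{proof}
For $g\in\RR^m$ we have $\langle d_i,g\rangle=g^i-g^{i-1}$, where $g^0:=g^N:=0$. Also, for $0\leq\nu'\leq m$ and $B>0$, the inequality $2\sqrt{m-\nu'}\,\|g\|\leq(m-\nu')B+\|g\|^2/B$ gives
\begin{equation}\label{eq:amgm}
\langle\one,g\rangle-\sqrt{m-\nu'}\,\|g\|\geq\frac{\nu'B}{2}-\frac{\|g-B\one\|^2}{2B}.
\end{equation}

Suppose first that $K<\nu$, so that $K+1\leq m$. Each order omits some index $j\leq K+1$. Let $g_1=\dots=g_K=g$, where $g^i:=0$ for $i<j$ and $g^i:=1$ for $j\leq i\leq m$. Then $\langle d_i,g\rangle\leq0$ for all $i\neq j$, so Lemma~\ref{l:lower} applies. The right-hand side of \eqref{eq:lower} is zero. By \eqref{eq:amgm} with $\nu'=\nu$ and $B=1$, its left-hand side is at least $\frac\varepsilon2(\nu-K)>0$. This contradiction proves that $K\geq\nu$.

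For the second bound, append to the procedure an unused evaluation of a resolvent of $A_N$, so that its orders lie in $\{1,\dots,N\}^K\times\{N\}$. Put $\mu:=\nu/(3K)$ and $\Psi^i:=\min\{i,\nu\}$ for $i=0,\dots,m$, and let $\Psi:=(\Psi^1,\dots,\Psi^m)$. In $\RR^m$, define $w_i:=(\Psi^i-\Psi^{i-1})\ee_i$ for $i\leq m$ and $w_N:=0$. Assign to each order the vectors
\[
g_k:=\Psi-(k-1)\mu\one-w_{i_k}\quad\text{for }k=1,\dots,K+1.
\]
Then
\[
\langle d_{i_k},g_k\rangle=\begin{cases}
-(k-1)\mu&i_k=1\\
0&1<i_k<N\\
(k-1)\mu-\nu&i_k=N,
\end{cases}
\]
which is nonpositive in each case. Furthermore, $g_k-g_{k+1}=\mu\one+w_{i_{k+1}}-w_{i_k}$ depends only on $i_k$ and $i_{k+1}$. Hence Lemma~\ref{l:lower} applies with $K+1$ evaluations.

Since $\|w_{i_{k+1}}-w_{i_k}\|^2\leq2$, inequality \eqref{eq:amgm} with $\nu'=0$ and $B=\mu$ gives $\phi(g_k-g_{k+1})\leq1/\mu$. So the right-hand side of \eqref{eq:lower} is at most $K/\mu=3K^2/\nu$. On the other hand, $g_{K+1}=\Psi-\frac\nu3\one$, and for $B:=2\nu/3$ we have
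\[
\|g_{K+1}-B\one\|^2=\sum_{i=1}^m\max\{\nu-i,0\}^2\leq\frac{\nu^3}{3}.
\]
By \eqref{eq:amgm} with $\nu'=\nu$, the left-hand side of \eqref{eq:lower} is at least $\varepsilon(\nu^2/3-\nu^2/4)=\varepsilon\nu^2/12$. Therefore $36K^2\geq\varepsilon\nu^3$, as claimed.
\end{proof}

Combining the two lemmas answers the question posed in the Introduction.

\begin{theorem}[Cost of relocation for the Malitsky--Tam algorithm]\label{thm:MT}
Let $t=\delta/\gamma\neq1$ and $L\geq\max\{1,t\}$, and put
\[
\varepsilon=1-\frac t{L^2},\qquad \nu=\frac{(N-1)(1-t)^2}{(L-t/L)^2}.
\]
Then the least number $K(L)$ of evaluations of a relocation procedure for \eqref{eq:MT} with constant $L$ satisfies
\[
\max\Bigl\{\lceil\nu\rceil,\ \frac{\nu\sqrt{\varepsilon\nu}}{6}\Bigr\}\leq K(L)\leq\lceil\nu\rceil\Bigl\lceil\frac\pi2\sqrt{\varepsilon\nu}\,\Bigr\rceil.
\]
If $\varepsilon\lceil\nu\rceil\leq2$, then $K(L)=\lceil\nu\rceil$.
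\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{l:upper} and~\ref{l:MT-upper}. The lower bound is Lemma~\ref{l:MT-lower}.
\end{proof}

\begin{corollary}\label{cor:MT}
For the operator \eqref{eq:MT}, we have the following.
\begin{enumerate}[(i)]
\item\label{cor:MT-i} \emph{(One evaluation.)} The least Lipschitz constant of \eqref{eq:standard} that is valid for all operators is
\[
\frac12\Bigl(\sqrt{N-1}\,|1-t|+\sqrt{(N-1)(1-t)^2+4t}\Bigr),
\]
and no relocation procedure with one evaluation has a smaller constant.
\item\label{cor:MT-ii} \emph{($K$ evaluations.)} The infimum $L_K$ of the constants achievable with $K$ evaluations satisfies
\[
\max\Bigl\{1,\ t,\ \frac{|1-t|\sqrt{N-1}}{(6K)^{1/3}}\Bigr\}\leq L_K\leq\max\{1,t\}+\frac{|1-t|\sqrt{N-1}}{(K/6)^{1/3}}.
\]
\item\label{cor:MT-iii} \emph{(Lossless relocation.)} Let $\varepsilon=|\gamma-\delta|/\max\{\gamma,\delta\}$. The least number of evaluations of a lossless procedure is $\Theta(N+N^{3/2}\sqrt\varepsilon)$, with absolute implied constants. A lossless procedure with a prescribed order that uses each operator at most once exists if and only if $\varepsilon\leq2/(N-1)$.
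\end{enumerate}
\end{corollary}

\begin{proof}
(\ref{cor:MT-i})~Here $b^1=\|d_1\|=1$. So \eqref{eq:standard} is the relocator \eqref{eq:one-relocator} with $i=1$ and $\chi_1=\sqrt m$, and Corollary~\ref{cor:one} gives its constant. For a smaller $L$ we have $\nu>1$, and hence $K(L)\geq2$.

(\ref{cor:MT-ii})~Since $\nu=m(1-t)^2/(\varepsilon L)^2$ and $\varepsilon<1$, Theorem~\ref{thm:MT} gives $6K(L)\geq(\sqrt m\,|1-t|/L)^3$. Together with Proposition~\ref{p:canonical}(\ref{p:canonical-ii}), this yields the lower bound. Now let $L$ be the claimed upper bound. As $t/L\leq1$, we have $\nu\leq(K/6)^{2/3}$. If $\nu\leq1$, then $K(L)=1$. Otherwise, $K(L)\leq2\nu(\frac\pi2+1)\sqrt\nu\leq6\nu^{3/2}\leq K$.

(\ref{cor:MT-iii})~In the lossless case $\nu=m$, so the first claim follows from Theorem~\ref{thm:MT}. If $\varepsilon m\leq2$, then the order $(1,\dots,m)$ works, by Lemmas~\ref{l:upper} and~\ref{l:MT-upper}. Conversely, suppose that a lossless procedure has a prescribed order without repetitions. Theorem~\ref{thm:main} gives a staircase with this order and $Z^\top\omega_K=\varepsilon\one$. Its first nonzero term $h\ee_i$ satisfies $2hb^i\geq h^2\|d_i\|^2$. As $b=\ee_1-\ee_N$, this forces $i=1$ and $h\leq2$. The first coordinate is not raised again, so $\varepsilon m=\omega_K^1-\omega_K^N\leq2$.
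\end{proof}

\begin{remark}
We compare these results with those of \cite{AST}.
\begin{enumerate}[(i)]
\item As $t\to1$, the constant in Corollary~\ref{cor:MT}(\ref{cor:MT-i}) equals $\frac{1+t}2+\frac{\sqrt{N-1}}2|1-t|+o(|1-t|)$. The estimate \eqref{eq:old-constant} has $N$ in place of $\sqrt{N-1}/2$.
\item On $\Fix T_\gamma$, the relocators given by Algorithm~\ref{a:relocator} agree with \eqref{eq:standard}. They therefore inherit \cite[Assumption~3.4]{AST}, which involves fixed points only, and can be used in \cite[Theorem~3.7]{AST}. With lossless relocators and nonincreasing stepsizes, \eqref{eq:one-step} gives
\[
\dist(\bx_n,\Fix T_{\gamma_n})\leq\varrho^n\dist(\bx_0,\Fix T_{\gamma_0})\quad\forall n\in\mathbb{N},
\]
which is the bound for a constant stepsize. The price is the additional evaluations, whereas \eqref{eq:standard} can share its single resolvent with the next iteration.
\item Composing a relocation procedure with iterations of $T_\gamma$ or $T_\delta$ gives another relocation procedure. Hence, by Remark~\ref{r:fejer} and Corollary~\ref{cor:MT}(\ref{cor:MT-ii}), any deterministic step which halves the stepsize at the cost of a bounded number of iterations multiplies the distance to the fixed-point set by $\Omega(N^{1/6})$ on some convex minimization problem.
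\end{enumerate}
\end{remark}

\section{Conclusion}\label{s:conclusion}

We have shown that, for a prescribed order of resolvent evaluations, designing a fixed-point relocator with a given Lipschitz constant is equivalent to finding a polygonal path in a ball. For the Malitsky--Tam algorithm, this yields computable relocators with the same constant as in the two-operator case. It also shows that, for a fixed ratio $\delta/\gamma\neq1$, no constant independent of $N$ is possible with $o(N^{3/2})$ evaluations. Restoring the edge $(1,N)$ to the base graph lowers the cost of lossless relocation to $N-1$, which suggests taking relocation into account when choosing the graphs of a variable stepsize method.

Several questions remain. Theorem~\ref{thm:main} is exact for prescribed orders, and we do not know whether an adaptive order can ever do strictly better. The sharp absolute constant in Theorem~\ref{thm:MT} is also open, as is the cost of randomized procedures whose guarantee holds in expectation. Finally, we have counted only resolvent evaluations. It would be useful to reduce the vector arithmetic in Algorithm~\ref{a:relocator}, and to extend the characterization to the methods with forward steps considered in \cite{ADT}.

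\end{document}
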